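\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\PN}{\mathcal{P}_N^{\mathrm{maj}}}
\newcommand{\Pinf}{\mathcal{P}_\infty^{\mathrm{maj}}}
\newcommand{\he}{\hat{\epsilon}}

\begin{document}

\title{A Short Proof of a Corrected Mean-Field Limit Theorem for Incentive Stackelberg Games with a Major Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Sanjari, Bose and Ba\c{s}ar on Stackelberg games with a leader, a major follower and $N$ minor followers states that an affine incentive implements the leader's target, and that pointwise limits of the resulting equilibria are mean-field incentive equilibria. We show that the theorem is false as printed, for every choice of tolerances, and we give a short elementary proof of a corrected version. The incentive comes from one gradient inequality, when the major follower's cost is smooth and convex, its conditional gradients exist and are nonzero in the leader's action, and the affine rule is admissible. The limit comes from one variance bound, under compact action sets, continuous costs with a uniform moment bound, conditionally i.i.d.\ observations, and a mean field that is also conditioned on the state of nature. Under these hypotheses, the printed conclusion about limits holds for all but countably many positive tolerances of the followers. It holds for every tolerance, including zero, if the finite games are given a suitable vanishing extra tolerance.
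\end{abstract}

\section{Introduction.}

In an incentive problem, a leader commits to a rule that ties her action to what a follower does. She picks an outcome that she likes, and then looks for a rule under which the follower has no reason to depart from it. Sanjari, Bose and Ba\c{s}ar \cite{SBB} study this problem for a large population. Their leader addresses a single major follower, who plays a Nash game with $N$ minor followers. The result that they call their main one, \cite[Theorem~3]{SBB}, has two parts. Part (i) supplies an affine rule for each $N$, with a continuous gain when the target strategies are continuous. Part (ii) asserts that a pointwise limit of the resulting $\epsilon$-equilibria is an $\epsilon$-equilibrium of the mean-field game.

Their proof, the only one we know, obtains the rule from the Hahn--Banach theorem by way of \cite{B84}. It passes to the limit using a change of measure, empirical measures in the $w$-$s$ topology, the Glivenko--Cantelli theorem, and dominated convergence for varying measures. Our argument uses none of these tools. It does not prove the theorem exactly as printed, because \emph{that statement is false}. We prove a corrected statement and give a counterexample to justify each correction.

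Affine incentives go back to \cite{HLO,ZB,ZBC}, and to \cite{B84} in the stochastic case. The idea of placing the graph of the rule in a supporting hyperplane of the follower's cost belongs to this literature, as does the use of a rank-one gain. We claim no novelty for that construction, and we verify it directly.

The obstruction in the limit also has precedents. Mean-field equilibria need not be limits of finite-player equilibria \cite{NST}, and optimistic bilevel solutions are unstable under perturbation \cite{CCM}. Restoring convergence with a vanishing tolerance is an old idea \cite{FL,Car}. Closest to our use of it is the work of Guo, Hu and Zhang \cite{GHZ}, who compare pessimistic Stackelberg mean-field games under model error by relaxing the followers' tolerance. Djete \cite{Dj} uses approximate equilibria to prove convergence in a continuous-time principal--agent model. Convergence for all but countably many tolerances appears, for a different quantity, in \cite[Proposition~4.3]{Coal}.

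\subsection{Contributions.}

\begin{enumerate}
\item In Theorem \ref{thm}(i), we verify an explicit affine incentive under convexity, nondegeneracy and admissibility. If the followers' tolerance is positive, the leader's actions are unconstrained and the major follower's expected cost is finite, the gain can be chosen continuous even when the target strategies are not.

\item In Theorem \ref{thm}(ii), we derive the mean-field limit from a variance bound that is uniform over strategies, under the compactness, continuity, independence and moment conditions of Assumption \ref{as:lim}. The followers' inequalities always pass to the limit. So does the leader's, outside a countable set of tolerances or with a vanishing extra tolerance.

\item In Proposition \ref{prop:main}, we refute the printed part (ii) for every $\epsilon$ with a deterministic game. Proposition \ref{prop:other} accounts for the four smaller corrections.
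\end{enumerate}

\section{The Game $\PN$ and Its Mean-Field Limit $\Pinf$.}

One probability space carries the state of nature $\omega_0$ and the observations $y^0,y^M,y^1,y^2,\dots$. Observations and actions lie in subsets of finite-dimensional Euclidean spaces. In $\PN$, the leader, the major follower and minor follower $i$ use Borel strategies to choose
\[
u^0=\gamma^0(y^0,y^M,u^M)\in\U^0,\qquad
u^M=\gamma^M(y^M)\in\U^M,\qquad
u^i=\gamma^i(y^i,y^M)\in\U .
\]
The set $\U$ is convex, so it contains the average $z=\frac1N\sum_{i=1}^N u^i$. For nonnegative measurable functions $c^0,c^M,c$, the expected costs are
\begin{gather*}
J^0_N=\E[c^0(\omega_0,u^0,u^M,z)],\qquad
J^M_N=\E[c^M(\omega_0,u^0,u^M,z)],\\
J^i_N=\E[c(\omega_0,u^i,u^M,z)],\qquad i=1,\dots,N.
\end{gather*}

We write $g=(\gamma^0,\gamma^M,\beta,\gamma)$ for the profile in which minor follower $1$ uses $\beta$ and all the others use $\gamma$. It is \emph{symmetric} if $\beta=\gamma$. Such a profile can be played for every $N$. Its costs $J^0_\infty,J^M_\infty,J^1_\infty$ in $\Pinf$ are defined by replacing $z$ with
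\begin{equation}\label{eq:mf}
z_\gamma=\E[\gamma(y^1,y^M)\mid\omega_0,y^M].
\end{equation}
In \cite{SBB}, the conditioning is on $y^M$ alone. The two versions agree when $y^1$ is independent of $(\omega_0,y^M)$. In general, it is \eqref{eq:mf} that the averages approach under Assumption \ref{as:lim} below.

\begin{definition}[Responses and Value]
Let $N\le\infty$ and $t\geq0$. The minor followers' strategies form a \emph{$t$-response} to $\gamma^M$ if none of these followers can lower her cost by more than $t$ by deviating alone. For $N=\infty$, the profile is symmetric and a deviation changes only $\beta$. The \emph{value} $V_N(t)$ is the infimum of $J^0_N$ over all $\gamma^0,\gamma^M$ and all $t$-responses to $\gamma^M$. We set $\inf\emptyset=\infty$, and $V_N(t)=\infty$ for $t<0$.
\end{definition}

The function $V_N$ is nonincreasing. It is unchanged if $\gamma^0$ may not depend on $u^M$, since we can substitute $u^M=\gamma^M(y^M)$.

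\begin{definition}[$\epsilon$-Incentive Equilibrium]\label{def:eq}
Let $N\le\infty$ and $\epsilon=(\epsilon^0,\he)\geq0$. A profile is \emph{$\epsilon$-leader-major optimal} if the minor followers play an $\he$-response and
\begin{equation}\label{eq:opt}
J^0_N\le V_N(\he)+\epsilon^0 .
\end{equation}
It is an \emph{$\epsilon$-incentive equilibrium} if, in addition, the major follower cannot lower her cost by more than $\he$ by deviating alone.
\end{definition}

In \cite{SBB}, such a profile must also satisfy the optimistic Stackelberg inequality. That inequality is \eqref{eq:opt} with the infimum restricted to profiles in which the major follower, too, responds within $\he$. It therefore follows from \eqref{eq:opt}.

\section{Affine Incentive Strategies and Their Limits.}

Each part of the theorem has its own assumption. The proof is in Appendix \ref{app:thm}.

\begin{assumption}\label{as:cvx}
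For each $(\omega_0,z)$, the cost $c^M$ is convex and continuously differentiable in $(u^0,u^M)$ on a convex set containing $\U^0\times\U^M$.
\end{assumption}

\begin{assumption}\label{as:lim}\hfill
\begin{enumerate}[label=(\roman*)]
\item $\U^0,\U^M,\U$ are compact, and $c^0,c^M,c$ are continuous for each fixed $\omega_0$.
\item Given $\omega_0$, the observations $y^M,y^1,y^2,\dots$ are independent, and $y^1,y^2,\dots$ have a common law.
\item There are $p>1$ and $K<\infty$ such that, for all large $N$ and all profiles of $\PN$, the realized costs of players $0$, $M$ and $1$ have $p$-th moments at most $K$.
\end{enumerate}
\end{assumption}

We measure the distance between the two games by
\[
\eta_N=\sup_g\ \max_{k\in\{0,M,1\}}\big|J^k_N(g)-J^k_\infty(g)\big| .
\]

\begin{theorem}\label{thm}
Let $\epsilon=(\epsilon^0,\he)\geq0$.
\begin{enumerate}[label=(\roman*)]
\item Let $N<\infty$ and let Assumption \ref{as:cvx} hold. Let $(\gamma^0,\gamma^M,\gamma^1,\dots,\gamma^N)$ be $\epsilon$-leader-major optimal, with $\gamma^0$ a function of $(y^0,y^M)$. Suppose that, along this profile,
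\[
A(y^M)=\E[\nabla_{u^0}c^M\mid y^M]\quad\text{and}\quad
B(y^M)=\E[\nabla_{u^M}c^M\mid y^M]
\]
exist and are finite, and that $A\neq0$ almost surely. Define
\begin{equation}\label{eq:inc}
\tilde\gamma^0(y^0,y^M,u^M)=\gamma^0(y^0,y^M)+Q(y^M)\big[u^M-\gamma^M(y^M)\big],
\qquad Q=-\frac{AB^\top}{|A|^2},
\end{equation}
with $Q=0$ where $A=0$. If $\tilde\gamma^0$ takes values in $\U^0$, then $(\tilde\gamma^0,\gamma^M,\gamma^1,\dots,\gamma^N)$ is an $\epsilon$-incentive equilibrium of $\PN$.

The gain $Q$ is continuous if $A,B$ are continuous and $A$ has no zero. Without that condition, $Q$ can be replaced by a continuous gain whenever $\he>0$, the profile has $J^M_N<\infty$, and $\U^0$ is a whole Euclidean space.

\item Let Assumption \ref{as:lim} hold. Then $\eta_N\to0$. Let $\he_N\to\he$, and for large $N$ let $g_N$ be a symmetric $(\epsilon^0,\he_N)$-incentive equilibrium of $\PN$ whose leader's strategy is affine in $u^M$. Suppose that $g_N\to g$ pointwise. Then no follower can gain more than $\he$ by deviating from $g$ in $\Pinf$, and
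\begin{equation}\label{eq:left}
J^0_\infty(g)\le\lim_{t\uparrow\he}V_\infty(t)+\epsilon^0 .
\end{equation}
The limit $g$ is an $\epsilon$-incentive equilibrium of $\Pinf$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $V_\infty$ is left-continuous at $\he$, which holds for all but countably many $\he>0$;
\item $\he_N\geq\he+2\eta_N$ for all large $N$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In part (i), the gain cancels the conditional first-order effect of a deviation, and convexity controls the remainder. In part (ii), the variance of an average of bounded, conditionally independent actions is $O(1/N)$ whatever the strategies are. The two games are therefore uniformly close, and a $t$-response in the limit is a $(t+2\eta_N)$-response in $\PN$. If the costs are $L$-Lipschitz in $z$, the bound \eqref{eq:var} gives $\eta_N\le2L\operatorname{diam}(\U)/\sqrt N$.

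We now compare Theorem \ref{thm} with \cite[Theorem~3]{SBB}. The principal correction concerns the tolerance. The printed part (ii) takes $\he_N\equiv\he$ and claims the conclusion for every $\he\geq0$. Case (a) gives it outside a countable set that depends only on the game. This set contains $0$. A sufficient condition for exact responses is proved at the end of Appendix \ref{app:thm}.

There are four smaller corrections. We require the affine rule to stay in $\U^0$, which is automatic for unconstrained actions. We ask for continuity of $A$ and $B$ to get a continuous gain at $\he=0$; in finite dimensions, the weak continuity in \cite{SBB} is ordinary continuity. We condition on $\omega_0$ in \eqref{eq:mf}. We assume that $\U$ is compact, which is invoked in \cite[Appendix~D]{SBB} but is missing from \cite[Assumption~4]{SBB}.

We also make the integrability conventions explicit. The stationarity equation in \cite{SBB} presupposes that $B$ exists, and we take $J^M_N$ finite when constructing a continuous gain. We read the moment condition \cite[Assumption~4(vi)]{SBB} as it is used there, with a profile that may vary with $N$. Choosing a nearly worst profile for each $N$ then gives Assumption \ref{as:lim}(iii). On the other hand, we do not need strict convexity, the densities of \cite[Assumption~4(v)]{SBB}, or symmetry in part (i).

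\section{Failure of the Uncorrected Statement.}

The leader is credited with her favorite $\he$-response. She can thus profit from a response that exists in $\Pinf$ but has no counterpart in any $\PN$. Step 2 of \cite[Appendix~D]{SBB} equates the limit of the infima over the finite response sets with the infimum over the mean-field response set. The next result, proved in Appendix \ref{app:main}, shows that this step fails.

\begin{proposition}\label{prop:main}
For every $\epsilon\geq0$, there is a deterministic game satisfying Assumptions \ref{as:cvx} and \ref{as:lim} and \cite[Assumption~4]{SBB} in which one symmetric profile of the form \eqref{eq:inc} is an $\epsilon$-incentive equilibrium of $\PN$ for every $N$, but not of $\Pinf$.
\end{proposition}

The game has no randomness, so neither the conditioning in \eqref{eq:mf} nor the reading of the moment condition affects it. The remaining examples are in Appendix \ref{app:other}.

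\begin{proposition}\label{prop:other}
Each of the following can occur under the hypotheses printed in \cite[Theorem~3]{SBB}.
\begin{enumerate}[label=(\roman*)]
\item No affine rule with values in $\U^0$ implements the target.
\item The target strategies are constant and $\he=0$, but no continuous gain implements them.
\item With the mean field conditioned on $y^M$ alone, a limit of exact responses is not an exact response.
\item With $\U$ unbounded, the limit violates \eqref{eq:opt} although $V_\infty$ is constant on $[0,\infty)$.
\end{enumerate}
\end{proposition}

\section{Conclusions and Future Research Directions}

Once its statement is corrected, the main theorem of \cite{SBB} follows from a gradient inequality and a variance bound. Under Assumption \ref{as:lim}, only the leader's optimality can be lost in the limit, and the extra loss is at most the left jump of $V_\infty$ at $\he$. We have not examined the randomized results in \cite[Section~6]{SBB}, which involve a similar passage to the limit. It would also be useful to replace compactness by coercivity, so as to cover quadratic Gaussian games.

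\appendix

\section{Proof of Theorem \ref{thm}.}\label{app:thm}

\noindent Part (i): The rules $\tilde\gamma^0$ and $\gamma^0$ produce the same action against $\gamma^M$, so the new profile is still $\epsilon$-leader-major optimal. Only the major follower remains to be checked. Let $C$ be her realized cost along the profile, and let $a,b$ be the gradients of $c^M$ in $u^0,u^M$ there. A deviation changes $(u^0,u^M)$ by $(Qd,d)$, where $d$ is a function of $y^M$. By convexity, her new cost $C'$ satisfies
\[
C'\geq C+\langle Q^\top a+b,\,d\rangle .
\]
Given $y^M$, the last term has mean $\langle Q^\top A+B,d\rangle=0$. Hence
\begin{equation}\label{eq:cond}
\E[C'\mid y^M]\geq\E[C\mid y^M]\quad\text{almost surely},
\end{equation}
and $\gamma^M$ is an exact best response.

The first continuity claim is read off from \eqref{eq:inc}. For the second, we use Lusin's theorem \cite[Theorem~2.24]{Ru}: under a Borel probability measure on a Euclidean space, a real Borel function agrees with some continuous function outside a set of arbitrarily small measure. Since $\E[C]<\infty$, applying this entrywise gives a continuous $Q'$ such that $S=\{Q'(y^M)\neq Q(y^M)\}$ satisfies $\E[C\mathbf 1_S]\le\he$. Under the gain $Q'$, inequality \eqref{eq:cond} still holds off $S$. As $C'\geq0$, we get $\E[C']\geq\E[C\mathbf 1_{S^c}]\geq\E[C]-\he$.

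\medskip
\noindent Part (ii): We compare the two games, and then treat the followers and the leader in turn.

\medskip
\noindent\textit{Step 1.} Fix $k\in\{0,M,1\}$. For $N\le\infty$ and any $h=(\gamma^0,\gamma^M,\beta,\gamma)$, write $J^k_N(h)=\E[f(\omega_0,X_N(h))]$, where $f$ is the cost of player $k$ and $X_N(h)$ collects its last three arguments. The triples $X_N(h)$ and $X_\infty(h)$ differ only in the average. Let $D=\operatorname{diam}(\U)$. Given $(\omega_0,y^M)$, the actions $\gamma(y^i,y^M)$ are independent with mean $z_\gamma\in\U$. Switching one of them to $\beta$ moves their average by at most $D/N$. Thus
\begin{equation}\label{eq:var}
\|X_N(h)-X_\infty(h)\|_{L^2}\le\frac{D}{\sqrt N}+\frac DN\qquad\text{for every }h .
\end{equation}
For fixed $h$, Fatou's lemma along an almost surely convergent subsequence extends the moment bound of Assumption \ref{as:lim}(iii) to $N=\infty$.

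Now let $h_N,h'_N$ be any two sequences of such profiles. We claim that
\begin{equation}\label{eq:conv}
X_N(h_N)-X_\infty(h'_N)\to0\text{ in probability}
\quad\Longrightarrow\quad
J^k_N(h_N)-J^k_\infty(h'_N)\to0 .
\end{equation}
Indeed, every subsequence has a further one along which the convergence on the left is almost sure. Along it, the difference of the realized costs tends to zero almost surely, because $f(\omega_0,\cdot)$ is uniformly continuous on its compact domain. This difference is bounded in $L^p$, hence uniformly integrable, so its mean tends to zero. Taking $h'_N=h_N$ arbitrary and using \eqref{eq:var}, we obtain $\eta_N\to0$.

\medskip
\noindent\textit{Step 2.} Suppose that $h_N\to h$ pointwise, with leader's strategies affine in $u^M$. The limit is admissible because the action sets are closed. The actions $u^M$ and $u^1$ converge, and the mean fields \eqref{eq:mf} converge in $L^1$ by bounded convergence. The leader's action converges too. To see this, choose an affine basis $(v_j)$ of the affine hull of $\U^M$ inside $\U^M$, with barycentric coordinates $\lambda_j$, and let $N\to\infty$ in
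\[
\gamma^0_N(y^0,y^M,v)=\sum_j\lambda_j(v)\,\gamma^0_N(y^0,y^M,v_j),
\]
first for fixed $v$ and then for $v=\gamma^M_N(y^M)$. By \eqref{eq:var} and \eqref{eq:conv}, it follows that $J^k_N(h_N)\to J^k_\infty(h)$ for each $k$.

Fix a follower $k\in\{M,1\}$ and one alternative strategy for her. Let $g'_N,g'$ be obtained by inserting this strategy into $g_N,g$. The preceding paragraph applies to both $g_N\to g$ and $g'_N\to g'$. So $J^k_N(g_N)\le J^k_N(g'_N)+\he_N$ yields $J^k_\infty(g)\le J^k_\infty(g')+\he$.

\medskip
\noindent\textit{Step 3.} Passing from $\Pinf$ to $\PN$ changes each cost by at most $\eta_N$. By symmetry, a $t$-response in $\Pinf$ is therefore a $(t+2\eta_N)$-response in $\PN$, and so $V_N(t+2\eta_N)\le V_\infty(t)+\eta_N$. Taking $t=\he_N-2\eta_N$ and using Step 2, we find
\begin{equation}\label{eq:last}
J^0_\infty(g)=\lim_N J^0_N(g_N)
\le\liminf_N V_N(\he_N)+\epsilon^0
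\le\liminf_N V_\infty(\he_N-2\eta_N)+\epsilon^0 .
\end{equation}
Since $V_\infty$ is nonincreasing, this gives \eqref{eq:left}. In cases (a) and (b), it gives $J^0_\infty(g)\le V_\infty(\he)+\epsilon^0$, as required. Finally, a monotone function has at most countably many discontinuities. \qed

\begin{remark}
The conclusion of part (ii) also holds for $\he_N\equiv0$ if every $\gamma^M$ satisfies two further conditions. First, it has a symmetric $0$-response in $\PN$ for all large $N$. Second, in $\Pinf$, if $\gamma$ is a $0$-response to it and $\gamma_N$ are $t_N$-responses with $t_N\to0$, then $z_{\gamma_N}\to z_\gamma$ in probability.

To prove this, take any $h=(\gamma^0,\gamma^M,\gamma,\gamma)$ feasible for $V_\infty(0)$. The finite responses $\gamma_N$ from the first condition are $2\eta_N$-responses in $\Pinf$. The second condition, \eqref{eq:var} and \eqref{eq:conv} give $V_N(0)\le J^0_N(\gamma^0,\gamma^M,\gamma_N,\gamma_N)\to J^0_\infty(h)$. Hence $\limsup_N V_N(0)\le V_\infty(0)$, and the first inequality in \eqref{eq:last} finishes the argument.
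\end{remark}

\section{Proof of Proposition \ref{prop:main}.}\label{app:main}

Let $\omega_0$ and all observations be constant. Take $\U^0=\U^M=[-1,1]$, $\U=[0,1]$, and
\begin{align}
c^0&=(u^0)^2+(u^M)^2+(1+\epsilon^0)\min\{1,\,2-2z\},\notag\\
c^M&=(u^0+1)^2+(u^M-1)^2+e^{-z},\label{eq:cM}\\
c&=\he\,u^i(3-2z)+z.\notag
\end{align}
The costs are nonnegative, bounded and continuous, and $c^M$ is smooth and jointly strictly convex. All the assumptions therefore hold.

In $\PN$, minor follower $i$ gains $\he u^i(3-2z)+u^i/N$ by switching to $0$. In an $\he$-response, symmetric or not, each of these gains is at most $\he$. Averaging over $i$ gives
\[
\he\,(2z-1)(1-z)+z/N\le0,
\]
which forces $z<1/2$. Thus $V_N(\he)\geq1+\epsilon^0$. The profile with all actions zero attains this bound, and it costs the minor followers nothing. Along it, $A=2$ and $B=-2$, so \eqref{eq:inc} is the admissible rule $u^0=u^M$. By Theorem \ref{thm}(i), this rule with zero actions of the followers is an $\epsilon$-incentive equilibrium for every $N$. In $\Pinf$, it still costs the leader $1+\epsilon^0$.

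In $\Pinf$, however, $\gamma\equiv1$ is an $\he$-response, since the cost of playing $u$ against $z=1$ is $\he u+1$. Under the same rule, $u^M=0$ remains optimal for the major follower, and the leader now pays $0$. So the limit profile violates both \eqref{eq:opt} and the Stackelberg inequality. \qed

\section{Proof of Proposition \ref{prop:other}.}\label{app:other}

Unless stated otherwise, the random variables are constant, the action sets are those of Appendix \ref{app:main}, $c^0=(u^0)^2+(u^M)^2$, $c^M$ is \eqref{eq:cM}, $c=0$, and $\epsilon=(0,0)$. The target is $u^0=u^M=0$, so $A=2$. In parts (i) and (ii), the minor followers play $0$. In parts (iii) and (iv), the leader uses the rule $u^0=u^M$.

\medskip
\noindent Part (i): Replace $(u^M-1)^2$ by $(u^M-2)^2$. Under the rule $u^0=Qu^M$, stationarity at $u^M=0$ forces $Q=2$. This rule leaves $\U^0$.

\medskip
\noindent Part (ii): Let $\U^0=\mathbb R$, let $y^M$ be uniform on $[-1,1]$, and let $\omega_0=\operatorname{sgn}y^M$. Replace $(u^M-1)^2$ by $(u^M-\omega_0)^2$. Playing $d(y^M)$ changes the major follower's realized cost by $2(Q-\omega_0)d+(1+Q^2)d^2$. Optimality of $d=0$ forces $Q(y^M)=\operatorname{sgn}y^M$ almost everywhere, so $Q$ is not continuous.

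\medskip
\noindent Part (iii): Let $\omega_0$ be uniform on $\{-1,1\}$, $y^i=\omega_0$ for $i\geq1$, $\U=[-1,1]$, and $c=(u^i-z)^2+(u^i-\omega_0)^2$. The strategy $\gamma(y)=y$ has zero cost and gives an incentive equilibrium of every $\PN$. Conditioning on $y^M$ alone gives $z=0$. Then $\gamma$ costs $1$, whereas $\beta(y)=y/2$ costs $1/2$.

\medskip
\noindent Part (iv): Let $\U=[0,\infty)$, let $y^1,y^2,\dots$ be i.i.d.\ uniform on $[0,1]$, and add $\max\{1-z,0\}$ to $c^0$. Take $\epsilon^0=1/2$ and any $\he$. All costs are bounded, and $V_N=V_\infty=0$ on $[0,\infty)$. The strategies $\gamma_N(y)=N\mathbf 1\{0<y<N^{-1/2}\}$ give $J^0_N=(1-N^{-1/2})^N\le e^{-1}<\epsilon^0$, so they yield $\epsilon$-incentive equilibria. Their pointwise limit is $0$, for which $J^0_\infty=1$. \qed

\end{document}
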